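\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{frontmatter}

\title{Characterizing elliptical densities by cut-independent AUC rankings and optimal combinations, for three or more variables under weak moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the gold standard is continuous, the area under the ROC curve (AUC) depends on where the gold standard is cut. Wang and Chang showed that, under joint normality, the best linear combination of variables is nevertheless the same at all cutting points. We determine how far this fact extends. Let $X$ be a vector of $p\ge3$ variables with a density. Consider the gold standards that are linear in $X$ up to a fixed independent error, possibly zero, whose characteristic function does not vanish. If $E|X|^{1/2}<\infty$, then $X$ is elliptical if and only if, for every such gold standard, no two linear combinations reverse their AUC order between two cutting points. If $E|X|^2<\infty$ and $2\le k\le p-1$, then $X$ is elliptical if and only if, for every such gold standard, every $k$-dimensional space of linear combinations has a member that is optimal at all cutting points. No smoothness, symmetry or support condition is assumed. For a non-elliptical $X$ with an exponential moment, reversals occur for almost every gold standard, and they occur within every interval of cutting points if the error is normal or Cauchy.
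\end{abstract}

\begin{keyword}
ROC curve \sep Continuous gold standard \sep Optimal linear combination \sep Elliptical distribution \sep Characterization
\end{keyword}
\end{frontmatter}

\section{Introduction}

The area under the ROC curve is the usual basis for deciding which of two diagnostic variables is better, and for combining several variables into one score \citep{Su1993,Pepe2003}. It requires a division of the subjects into cases and controls. Often this division comes from cutting a continuous gold standard, such as glycosylated hemoglobin or blood pressure, at a conventional point. When the convention is revised, the AUC values change. This does little harm if the better variable stays better and the best combination stays best. Our goal is to find the populations for which this is so.

Several authors have proposed indices that avoid the choice of a cutting point. \citet{Obuchowski2006} used a probability of concordance. \citet{Rosset2005} studied the AUC as a function of the cutting point, and \citet{Gneiting2022} related one of its weighted averages to Spearman's coefficient. \citet{Clemencon2017} gave conditions for one unrestricted score to be optimal at all cutting points. Closest to our work, \citet{Wang2011} introduced the integrated index $AUC_I$. They proved that under joint normality it is maximized by the least squares combination, whatever weights are given to the cutting points. They also reported that least squares can perform poorly without normality. To our knowledge, the class of distributions for which their conclusion holds has not been identified.

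In this paper we identify it among vectors $X$ of $p\ge3$ variables that have a density. The gold standards are $Z=\beta\cdot X+\epsilon$, where $\beta$ is any unit vector and $\epsilon$ is a fixed independent error with a nonvanishing characteristic function. If $E|X|^{1/2}<\infty$, which allows Cauchy tails, then AUC comparisons are free of reversals for all $\beta$ exactly when $X$ is elliptical. If $X$ has finite second moments, then optimal combinations are free of the cutting point, for all $\beta$ and all panels of a given size between $2$ and $p-1$, again exactly when $X$ is elliptical. In both results the sufficiency of ellipticity is elementary, and the content is in the converse.

Elliptical laws have long been characterized by linearity of regression, which presupposes a finite mean \citep{Hardin1982,Eaton1986}. That property underlies the theorem of \citet{Li1989} on regression with a wrong link. Here the hypothesis concerns only the order of certain probabilities, and the main task is to extract linear structure from it. The later steps borrow three ideas from convex geometry: Brunn's characterization of ellipsoids by their symmetric sections \citep[see][]{Soltan2019}, the expected convex hulls of \citet{Vitale1987}, and the spectral proof of Minkowski's quadratic inequality \citep[see][]{Schneider2014}.

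Section 2 treats the comparison of variables, and Section 3 treats optimal linear combinations. Examples follow in Section 4 and a discussion in Section 5. The proofs of the converses are in the Appendix.

\section{Comparison of Variables with a Continuous Gold Standard}

We first fix the notation. Let $X$ be a random vector in $\R^p$ with a Borel density $f$, and let $S$ be the unit sphere. Fix a real random variable $\epsilon$, independent of $X$, whose characteristic function has no zeros. For example, $\epsilon$ may be normal, Cauchy or identically zero. Each $\beta\in S$ defines a gold standard
\[
Z=\beta\cdot X+\epsilon .
\]
Let $(X',Z')$ be an independent copy of $(X,Z)$, and put $D=X-X'$. A cutting point is a number $c$ for which $\pi_c=P(Z>c)$ lies in $(0,1)$. For $l\ne0$ and a probability density $w$ on the cutting points, define
\[
AUC(c,l)=P(l\cdot X>l\cdot X'\mid Z>c\ge Z'),\qquad
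AUC_I(l)=\int AUC(c,l)\,w(c)\,dc .
\]
We say that $\beta$ has a \emph{reversal} if there are $l_1,l_2$ and cutting points $c,c'$ such that
\[
AUC(c,l_1)>AUC(c,l_2),\qquad AUC(c',l_1)<AUC(c',l_2).
\]
Since $AUC(c,l)$ is continuous in $c$, this is the same as saying that $AUC_I$ orders $l_1$ and $l_2$ oppositely for two weights. The vector $X$ is \emph{elliptical} if $X=\mu+\Sigma^{1/2}U$, where $\Sigma$ is positive definite and the law of $U$ is invariant under orthogonal maps.

For a function $h$ of a real variable, write
\[
\Delta_h=h(\beta\cdot X)-h(\beta\cdot X'),\qquad
A_h(l)=E[\Delta_h\sgn(l\cdot D)] .
\]
If $\Delta_h$ is integrable, then $A_h$ is continuous on $\R^p\setminus\{0\}$, odd, and unchanged by positive scaling of $l$. Let $h_c(s)=P(s+\epsilon>c)$. Exchanging $X$ and $X'$ gives
\begin{equation}\label{auc}
AUC(c,l)=\frac12+\frac{A_{h_c}(l)}{4\pi_c(1-\pi_c)} .
\end{equation}
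If $c$ is not a cutting point, then $A_{h_c}=0$. For nondecreasing $h$,
\begin{equation}\label{loss}
A_h(\beta)-A_h(l)=2E\big[|\Delta_h|;\ (l\cdot D)(\beta\cdot D)<0\big].
\end{equation}
The event in (\ref{loss}) grows as $l$ moves from $\beta$ to $-\beta$ along half of a great circle. Hence $A_h$ is nonincreasing along every such half circle.

\begin{theorem}\label{thm-rank}
Let $p\ge3$, and suppose that $X$ has a density and $E|X|^{1/2}<\infty$. Then no $\beta\in S$ has a reversal if and only if $X$ is elliptical.
\end{theorem}

\noindent{\bf Proof of sufficiency.} Measure angles with the inner product $a^T\Sigma b$. The function $A_{h_c}$ is invariant under the isometries that fix $\beta$, so it depends only on the angle between $l$ and $\beta$. By (\ref{loss}) it is nonincreasing in this angle, for every $c$. \qed

\medskip
Necessity is proved in Appendix A. The absence of reversals forces the gradients in $l$ of all the functions $A_h$ to be parallel. The moment condition shows that their common direction is unchanged when a multiple of $l$ is added to $\beta$. A Fourier inversion in that multiple then yields a separate condition on each hyperplane $l\cdot x=y$, and these conditions produce enough affine symmetries of $X$.

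\subsection{Frequency and size of reversals}

For a non-elliptical law, Theorem \ref{thm-rank} gives one gold standard with a reversal. With lighter tails, almost all of them have one.

\begin{theorem}\label{thm-generic}
Let $p\ge3$, and suppose that $X$ has a density.
\begin{itemize}
\item[(a)] If $X$ is not elliptical and $Ee^{a|X|}<\infty$ for some $a>0$, then there is a nonzero homogeneous polynomial such that every $\beta\in S$ outside its zero set has a reversal.
\item[(b)] If $\epsilon$ is a nondegenerate normal or Cauchy variable and $\beta$ has a reversal, then $\beta$ has a reversal with $c$ and $c'$ in any prescribed nonempty open interval.
\end{itemize}
\end{theorem}

The proof is also in Appendix A. For log-concave laws the size of a reversal has a lower bound that does not depend on the number of variables.

\begin{theorem}\label{thm-stable}
For every $\eta>0$ there is a $\delta>0$ with the following property. Let $p\ge3$ and $\epsilon=0$, and let $X$ have a log-concave density. Suppose that two linear combinations of $X$, standardized to mean zero and variance one, have distribution functions at uniform distance at least $\eta$. Then some $\beta$ has a reversal in which both AUC differences exceed $\delta$.
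\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm-stable}.} Otherwise there are counterexamples with $\delta\to0$. Replace each by a three-dimensional linear image that retains the two combinations and has mean zero and identity covariance. Log-concave laws on $\R^3$ with these moments form a compact set in total variation, since they have uniform exponential tails and weak convergence implies convergence in total variation \citep{Cule2010}. A limit law has two standardized combinations at distance at least $\eta$, so it is not elliptical. It has a reversal by Theorem \ref{thm-rank}. The four AUC values in that reversal converge along the subsequence, which is a contradiction. \qed

\section{Linear Combinations that are Optimal at Every Cutting Point}

A \emph{panel} of size $k$ is a $k$-dimensional subspace $H$ of $\R^p$. It consists of the coefficient vectors available when $k$ linearly independent combinations of $X$ are measured. If $\beta\in H$, then $\beta$ is optimal at all cutting points by (\ref{loss}), whatever the law of $X$. The question therefore concerns panels that miss part of $\beta\cdot X$ or measure it with error. In the setting of \citet{Wang2011}, $X$ consists of the measured variables together with the gold standard, $\epsilon=0$ and $k=p-1$.

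\subsection{Optimal linear combination under elliptical symmetry}

Suppose that $X$ is elliptical, and let the columns of $G$ be a basis of $H$. We saw that $AUC(c,l)$ is a nonincreasing function of the $\Sigma$-angle between $l$ and $\beta$. For every $c$, it is therefore maximized on $H$ by the projection
\begin{equation}\label{ls}
l_{opt}=G(G^T\Sigma G)^{-1}G^T\Sigma\beta .
\end{equation}
If $l_{opt}=0$, all nonzero members of $H$ have AUC equal to $1/2$. When second moments exist, (\ref{ls}) is the least squares combination found by Wang and Chang in the normal case.

\subsection{When the distribution is not assumed elliptical}

The converse requires only that some combination be optimal at all cutting points. This combination need not be unique, and it is not assumed to come from least squares.

\begin{theorem}\label{thm-opt}
Suppose that $X$ has a density and $E|X|^2<\infty$, and fix $k$ with $2\le k\le p-1$. The following are equivalent.
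\begin{itemize}
\item[(i)] For every $\beta\in S$ and every panel $H$ of size $k$, some nonzero $l\in H$ maximizes $AUC(c,\cdot)$ on $H\setminus\{0\}$ for all cutting points $c$.
\item[(ii)] For every $\beta\in S$ and every panel $H$ of size $k$, some nonzero $l\in H$ maximizes $AUC_I$ on $H\setminus\{0\}$ for all weights $w$.
\item[(iii)] $X$ is elliptical.
\end{itemize}
\end{theorem}

Statements (i) and (ii) are equivalent by continuity in $c$, and (iii) implies (i) by (\ref{ls}). The remaining implication is proved in Appendix B.

\begin{remark}
Theorem \ref{thm-opt} does not follow directly from Theorem \ref{thm-rank}. The AUC need not be quasi-concave, so (i) gives no immediate information on a combination that is optimal in no panel. The proof first uses panels that nearly contain $\beta$ to show that the mean difference $E|l\cdot D|$ is a Euclidean norm. Only then can the common maximizer be identified and Theorem \ref{thm-rank} be applied.
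\end{remark}

\section{Examples}

\subsection{Independent variables}

An elliptical vector with independent coordinates is normal \citep{Kelker1970}. Hence, among vectors of three or more independent variables with densities, only the normal ones have the property in Theorem \ref{thm-rank} or Theorem \ref{thm-opt}, under the respective moment condition. For instance, independent standard Cauchy variables admit a reversal, although all their linear combinations have the same law up to scale.

Reversals can be large. Let $X_1$ and $-X_2$ be independent standard exponential variables, and let $Z=X_1+X_2$. Given $Z>c\ge0$, the variables $-X_2$ and $Z-c$ are independent exponentials with rates $2$ and $1$. For a variable $Y$ with distribution function $F$, formula (\ref{auc}) reads
\[
AUC=\frac12+\frac{E[F(Y)\mid Z>c]-1/2}{1-\pi_c}.
\]
For $\pi_c\le1/2$, the AUC of $X_1$ is thus $1-\pi_c/\{6(1-\pi_c)\}$, and that of $X_2$ is $1/2+1/\{6(1-\pi_c)\}$. The two values are interchanged when $c$ is replaced by $-c$. Table \ref{tab} shows the result. The two variables have equal Pearson, Spearman and Kendall correlations with $Z$, and equal $AUC_I$ for every symmetric weight.

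\begin{table}[h]
\centering
\caption{AUC of $X_1$ and $X_2$ at five cutting points, from the exact formulas.}\label{tab}
\begin{tabular}{lccccc}
\hline
$P(Z>c)$ & 0.90 & 0.75 & 0.50 & 0.25 & 0.10\\
\hline
$X_1$ & 0.685 & 0.722 & 0.833 & 0.944 & 0.981\\
$X_2$ & 0.981 & 0.944 & 0.833 & 0.722 & 0.685\\
\hline
\end{tabular}
\end{table}

\subsection{An exceptional gold standard}

Let $X_1$ have any density, and let $(X_2,\ldots,X_p)$ be standard normal and independent of $X_1$. The law of $X$ is invariant under the orthogonal maps that fix $\beta=(1,0,\ldots,0)$, so this $\beta$ has no reversal. Thus one gold standard cannot force ellipticity, and the exceptional set in Theorem \ref{thm-generic}(a) can be nonempty.

\section{Conclusion and Discussion}

For three or more variables with a density, and under the stated moment conditions, the elliptical laws are exactly those for which AUC rankings, or optimal combinations, are free of the cutting point for all linear gold standards. In an elliptical population, the order of the combinations cannot be reversed by the choice of cutting point or weight. In any other population covered by the theorems, there are gold standards for which the weight in $AUC_I$ decides the answer, so it has to be chosen on clinical grounds.

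Some questions remain. We do not know whether Theorem \ref{thm-rank} holds for $p=2$, or whether the density and moment assumptions can be dropped. The constant in Theorem \ref{thm-stable} comes from compactness, and an explicit bound would be useful.

\section*{Appendix}

Throughout, $p\ge3$. For $u\in S$, let $\rho_u(y)$ be the integral of $f$ over the hyperplane $\{u\cdot x=y\}$, and let $F_u$ be the distribution function of $u\cdot X$. When $0<\rho_u(y)<\infty$, let $\mu_{u,y}$ be the law on this hyperplane with density $f/\rho_u(y)$. Statements about $\mu_{u,y}$ refer only to such $y$. Define a measure on pairs of points by
\[
\Lambda_u=\int\rho_u(y)^2\,\mu_{u,y}\otimes\mu_{u,y}\,dy .
\]
We still call its coordinates $X$ and $X'$. Under $\Lambda_u$, the vector $D$ lies in $u^\perp$, where it has the density $f_D(d)=\int f(x)f(x-d)\,dx$. This function has a positive lower bound near the origin, because it dominates the continuous function obtained by replacing $f$ with $\min(f,1)$.

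We use two formulas of Blaschke--Petkantschin type \citep[Section 7.2]{SchneiderWeil2008}. For nonnegative Borel functions $\Psi$, with surface measure on all spheres,
\begin{align}
\int_S\int\Psi(u,X,X')\,|D|\,d\Lambda_u\,du&=E\int_{S\cap D^\perp}\Psi(u,X,X')\,du,\label{bp1}\\
\int_S\int_{u^\perp}\int_{u^\perp}\Psi(a,b)\,|a\wedge b|\,da\,db\,du&=\kappa_p\int_{\R^p}\int_{\R^p}\Psi(a,b)\,da\,db .\label{bp2}
\end{align}
Here $|a\wedge b|$ is the area of the parallelogram spanned by $a$ and $b$, and $0<\kappa_p<\infty$. By (\ref{bp1}), if $E|\psi(X,X')|<\infty$, then $\int|\psi||D|\,d\Lambda_u<\infty$ for almost every $u$.

\begin{lemma}\label{lem-der}
\begin{itemize}
\item[(a)] If $E|\psi(X,X')|<\infty$, then $l\mapsto E[\psi\sgn(l\cdot D)]$ is in $W^{1,1}_{loc}(\R^p\setminus\{0\})$. Its gradient at almost every $u\in S$ is $2\int\psi D\,d\Lambda_u$.
\item[(b)] Suppose that $E|X|<\infty$. For independent copies $X^{(i)}$ of $X$, put $N_n(l)=E\max_{i\le n}l\cdot X^{(i)}$. For $n\ge2$, the function $N_n$ is in $W^{2,1}_{loc}(\R^p\setminus\{0\})$, and for almost every $u\in S$,
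\[
\nabla^2N_n(u)=\binom n2\int F_u(u\cdot X)^{n-2}DD^T\,d\Lambda_u .
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-der}.} The distributional gradient of $l\mapsto\sgn(l\cdot d)$ is $2d/|d|$ times Lebesgue measure on $d^\perp$. Take expectations, use polar coordinates on $D^\perp$, and apply (\ref{bp1}). The resulting measure has density $2r^{-1}\int\psi D\,d\Lambda_u$ at $l=ru$. This proves (a).

If no three of $x_1,\ldots,x_n$ are collinear, the distributional Hessian of $l\mapsto\max_i l\cdot x_i$ is a sum over the pairs $i<j$. With $d=x_i-x_j$, the term for $(i,j)$ is $dd^T/|d|$ times Lebesgue measure on the part of $d^\perp$ where $l\cdot x_i$ exceeds the other $n-2$ values. Integrate first over those $n-2$ points and then proceed as in (a). \qed

\section*{Appendix A: Proofs of Theorems \ref{thm-rank} and \ref{thm-generic}}

The proofs follow from three lemmas. Let $B$ be the set of $\beta\in S$ that have no reversal. For $\beta\in\R^p$, put
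\[
\Gamma_h(u,\beta)=\int\{h(\beta\cdot X)-h(\beta\cdot X')\}D\,d\Lambda_u .
\]
For almost every $u$ the measure $|D|\Lambda_u$ is finite. For such $u$, the map $h\mapsto\Gamma_h(u,\beta)$ is integration against a finite vector measure on $\R$, and $\Gamma_h(u,\beta)$ is continuous in $\beta$ when $h$ is bounded and continuous.

\begin{lemma}\label{lem-tie}
Suppose that $\beta\in B$, or that $\epsilon$ is nondegenerate normal or Cauchy and $\beta$ has no reversal within some nonempty open interval $I$. Then, for all bounded nondecreasing $g,h$ and all $l_1,l_2\ne0$,
\begin{equation}\label{comon}
\{A_g(l_1)-A_g(l_2)\}\{A_h(l_1)-A_h(l_2)\}\ge0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-tie}.} In the first case take $I=\R$. Put $R(l)=\int_IA_{h_c}(l)e^{-|c|}\,dc$, and suppose that $R(l_1)=R(l_2)$. The continuous function $c\mapsto A_{h_c}(l_1)-A_{h_c}(l_2)$ does not change sign on $I$, so it vanishes there. It equals $\int h_c\,d\nu$, where $\nu$ is the finite signed measure
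\[
\nu(\cdot)=2E\big[\sgn(l_1\cdot D)-\sgn(l_2\cdot D);\ \beta\cdot X\in\cdot\,\big].
\]
In the normal and Cauchy cases it is real analytic in $c$. In all cases it therefore vanishes on $\R$. This says that the convolution of $\nu$ with the law of $\epsilon$ is zero. Taking Fourier transforms gives $\nu=0$, and hence $A_h(l_1)=A_h(l_2)$ for every bounded Borel $h$.

Now fix one half circle from $\beta$ to $-\beta$. The continuous function $R$ has its maximum at $\beta$ and its minimum at $-\beta$. Thus every $l$ shares its value of $R$, and so all its values $A_h(l)$, with some point of this half circle. Along the half circle, $A_g$ and $A_h$ are both nonincreasing. \qed

\begin{lemma}\label{lem-par}
For almost every $u\in S$ and all $\beta\in B$,
\begin{equation}\label{par}
\Gamma_g(u,\beta)\wedge\Gamma_h(u,\beta)=0\quad\text{for all bounded Borel }g,h .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-par}.} Fix $\beta\in B$ and bounded nondecreasing $g,h$. A continuous function in $W^{1,1}_{loc}$ has a derivative in any fixed direction almost everywhere, given by its weak gradient. By Lemma \ref{lem-der}(a) and (\ref{comon}), for almost every $u$ we have $(a\cdot\Gamma_g)(a\cdot\Gamma_h)\ge0$ for all rational vectors $a$, and hence for all $a$. So $\Gamma_g$ and $\Gamma_h$ are linearly dependent.

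Apply this to a countable dense subset of $B$ and to the functions $s\mapsto\max\{0,\min(1,rs+r')\}$ with rational $r>0$ and $r'$. Continuity in $\beta$ extends the conclusion to all of $B$. These functions determine finite measures on $\R$, so bilinearity gives (\ref{par}). \qed

\begin{lemma}\label{lem-rigid}
Suppose that $E|X|^{1/2}<\infty$ and that, for almost every $u$, (\ref{par}) holds for all $\beta\in S$. Then $X$ is elliptical.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-rigid}.} We have $E\min(|X|,|X'|)\le(E|X|^{1/2})^2<\infty$. Call $u$ \emph{good} if (\ref{par}) holds for all $\beta\in S$ and
\begin{equation}\label{half}
\int\{1+\min(|X|,|X'|)\}\,|D|\,d\Lambda_u<\infty .
\end{equation}
Almost every $u$ is good. Fix a good $u$. By rescaling $g$ and $h$, (\ref{par}) holds for all $\beta\in\R^p$. If $\beta\notin\R u$, then $\beta\cdot\Gamma_{\arctan}(u,\beta)>0$, and we set
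\[
v_u(\beta)=\frac{\Gamma_{\arctan}(u,\beta)}{\beta\cdot\Gamma_{\arctan}(u,\beta)}\in u^\perp .
\]
This vector is continuous in $\beta$ and jointly measurable in $(u,\beta)$. It satisfies $\beta\cdot v_u(\beta)=1$, and every $\Gamma_h(u,\beta)$ is a multiple of it. Consequently $v_u(t\beta)=v_u(\beta)/t$ for real $t\ne0$.

\smallskip
\emph{Step 1: $v_u(\beta+su)=v_u(\beta)$ for all real $s$.} Let $\chi_n(t)=\max\{-n,\min(t,n)\}$. Then
\[
|\chi_n(a)-\chi_n(b)-\chi_n(a-b)|\le2\min(|a|,|b|),
\]
and the left side is zero for large $n$. Put $G_n=\int\chi_n(\beta\cdot D)D\,d\Lambda_u$. By (\ref{half}) and dominated convergence, $\Gamma_{\chi_n}(u,\beta)-G_n\to0$. It follows that $G_n-(\beta\cdot G_n)v_u(\beta)\to0$. Since $\beta\cdot G_n\ge\beta\cdot G_1>0$,
\[
v_u(\beta)=\lim_{n\to\infty}\frac{G_n}{\beta\cdot G_n}.
\]
The right side is unchanged when $\beta$ is replaced by $\beta+su$, because $u\cdot D=0$ under $\Lambda_u$.

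\smallskip
\emph{Step 2: a condition on each hyperplane.} By (\ref{half}), $\mu_{u,y}$ has a finite mean $m_u(y)$ for almost every $y$. Take $h(t)=e^{it}$ and $\beta=\xi+su$, where $0\ne\xi\in u^\perp$. Then
\[
\Gamma_h(u,\xi+su)=2\int e^{isy}\rho_u(y)^2\int e^{i\xi\cdot x}\{x-m_u(y)\}\,\mu_{u,y}(dx)\,dy ,
\]
and the integral converges absolutely. By Step 1, it is a complex multiple of $v_u(\xi)$ for every $s$. By uniqueness of Fourier transforms, so is the inner integral for almost every $y$. A countable dense set of $\xi$ and continuity make the exceptional set of $y$ independent of $\xi$.

Let $\varphi_y$ be the characteristic function of $X-m_u(y)$ under $\mu_{u,y}$. It is a $C^1$ function on $u^\perp$. We have shown that, for almost every $y$,
\begin{equation}\label{local}
\nabla\varphi_y(t\xi)\in\mathbb C\,v_u(\xi)\qquad(t\in\R,\ 0\ne\xi\in u^\perp).
\end{equation}

\smallskip
\emph{Step 3: $\mu_{u,y}$ is symmetric about its mean.} Since $\dim u^\perp\ge2$, a unit vector $\xi_0\in u^\perp$ can be joined to $-\xi_0$ by a half circle $\xi(\theta)$, $0\le\theta\le\pi$, in $u^\perp$. Define $r(\theta)>0$ by $r(0)=1$ and $r'/r=-\xi'\cdot v_u(\xi)$. Then $(r\xi)'\cdot v_u(\xi)=0$. By (\ref{local}), $\varphi_y(t\,r(\theta)\xi(\theta))$ is constant in $\theta$ for each $t$. Thus $V=\xi_0\cdot\{X-m_u(y)\}$ has the same law as $-r(\pi)V$ under $\mu_{u,y}$. As $V\ne0$ almost surely, $r(\pi)=1$. All such $V$ are therefore symmetric, which proves the claim.

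\smallskip
\emph{Step 4: $m_u$ is affine for almost every $u$.} Let $L$ be a two-dimensional subspace in which almost every unit vector is good. Almost every $L$ has this property. Let $T\subset L$ be the set where the projection of $X$ on $L$ has positive finite density. For $x\in T$, let $\tau(x)$ be the centre of mass of $f$ on $x+L^\perp$.

Take an orthonormal basis $u,\xi$ of $L$ with $u$ good. By (\ref{local}), the vector
\[
X-m_u(y)-\big[\xi\cdot\{X-m_u(y)\}\big]v_u(\xi)
\]
has conditional mean zero given $\xi\cdot X$, under $\mu_{u,y}$. So $\tau$ exists almost everywhere on $T$, and for almost every point $yu+s\xi$ of $T$,
\begin{equation}\label{tau}
\tau(yu+s\xi)=m_u(y)+\{s-\xi\cdot m_u(y)\}v_u(\xi).
\end{equation}
Define $b$ almost everywhere on $L$ by $b(s\xi)=s\,v_u(\xi)$. This does not depend on the signs of $u$ and $\xi$, and $b$ is measurable and homogeneous of degree one. Pairs of distinct points of $L$ can be parametrized as $(yu+s\xi,\,yu+s'\xi)$, with Jacobian $|s-s'|$. Hence (\ref{tau}) gives
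\[
\tau(x)-\tau(x')=b(x-x')\quad\text{for almost every }(x,x')\in T\times T .
\]

For all sufficiently small $a,a'\in L$, the set of $x$ such that $x$, $x+a$ and $x+a+a'$ lie in $T$ has positive measure. So $b(a+a')=b(a)+b(a')$ for almost all small $a,a'$, and by homogeneity for almost all $a,a'$. Such a function agrees almost everywhere with an additive function \citep{deBruijn1966}, and a measurable additive function is linear. Thus $\tau$ agrees almost everywhere on $T$ with an affine map. By (\ref{tau}), $m_u(y)$ is almost everywhere affine in $y$ modulo the line $\R v_u(\xi)$.

For almost every $u$, this conclusion holds for almost every unit vector $\xi\in u^\perp$. The direction of $v_u(\xi)$ is continuous in $\xi$, and it is not constant because $\xi\cdot v_u(\xi)=1$ for all $\xi$. So $m_u$ is affine modulo two different lines, and hence it is affine.

\smallskip
\emph{Step 5: the symmetry group.} For almost every $u$, we may now write $m_u(y)=a_u+yb_u$, with $u\cdot a_u=0$ and $u\cdot b_u=1$. By Step 3, the affine map $x\mapsto2m_u(u\cdot x)-x$ preserves the law of $X$. Its linear part fixes $b_u$ and equals minus the identity on $u^\perp$.

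The affine maps that preserve the law of $X$ form a compact group \citep{Billingsley1966}. Such a group fixes a point and preserves an inner product. Choose affine coordinates in which it consists of orthogonal maps. It then contains the maps $x\mapsto2(e\cdot x)e-x$ for a dense set of unit vectors $e$, and hence for all of them. These maps generate a group that is transitive on the sphere. The characteristic function of $X$ is therefore radial in the new coordinates. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm-rank}.} Sufficiency was shown in Section 2. If $B=S$, apply Lemmas \ref{lem-par} and \ref{lem-rigid}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm-generic}.} If $\beta$ has no reversal within some open interval, then (\ref{comon}) with $g=h_c$ and $h=h_{c'}$ shows that it has none at all. This proves (b).

For (a), suppose that no nonzero homogeneous polynomial vanishes on $B$. For almost every $u$, the conclusion of Lemma \ref{lem-par} holds and $\int e^{a|X|+a|X'|}|D|\,d\Lambda_u<\infty$. Fix such a $u$. By truncation, (\ref{par}) extends to polynomials $g,h$ when $\beta\in B$. Write $\id(s)=s$. For $h(s)=s^j$, the entries of $\Gamma_h(u,\beta)\wedge\Gamma_{\id}(u,\beta)$ are homogeneous polynomials in $\beta$ that vanish on $B$. So they vanish identically.

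For any fixed $\beta\in S$, each entry of $\Gamma_h\wedge\Gamma_{\id}$ is the integral of $h$ against a finite signed measure on $\R$. This measure has an exponential moment and all its polynomial moments are zero, so it is zero. If $\beta\ne\pm u$, then $\Gamma_{\id}(u,\beta)\ne0$, and (\ref{par}) follows. If $\beta=\pm u$, all $\Gamma_h(u,\beta)$ vanish. By Lemma \ref{lem-rigid}, $X$ is elliptical, contrary to the assumption. \qed

\section*{Appendix B: Proof of Theorem \ref{thm-opt}}

Assume now that $E|X|^2<\infty$. For a bounded Borel function $\psi$ of $(X,X')$, put
\[
N(l)=E|l\cdot D|,\qquad C_\psi(u)=\int\psi\,DD^T\,d\Lambda_u,\qquad C(u)=C_1(u).
\]
For almost every $u$, the matrix $C(u)$ is finite and positive definite on $u^\perp$. Since $\nabla N(l)=E[D\sgn(l\cdot D)]$, Lemma \ref{lem-der}(a) gives $\nabla^2N=2C$ almost everywhere on $S$. Also
\[
C(u)=\int M_u(y)\,dy,\qquad M_u(y)=2\rho_u(y)^2\operatorname{cov}(\mu_{u,y}).
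\]
We need two lemmas. The first is a second-order expansion that requires no smoothness of $f$.

\begin{lemma}\label{lem-exp}
For almost every $\beta\in S$ and every bounded continuous $\psi$, the function
\[
L_\psi(l)=2E\big[\psi\,|\beta\cdot D|;\ (l\cdot D)(\beta\cdot D)<0\big]
\]
satisfies $L_\psi(\beta+x)=x^TC_\psi(\beta)x+o(|x|^2)$ as $x\to0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-exp}.} First fix $\psi\ge0$. The function $K(l)=E[\psi|l\cdot D|]$ is convex and is $C^1$ away from the origin. Its weak Hessian on $S$ is $2C_\psi$, by Lemma \ref{lem-der}(a). Alexandrov's theorem states that the gradient of a convex function is differentiable almost everywhere, with derivative equal to the absolutely continuous part of the distributional Hessian \citep[Chapter 14]{Villani2009}. Let $\beta$ be such a point and put $l=\beta+x$. Since $l\cdot\nabla K(l)=K(l)$,
\begin{align*}
L_\psi(l)&=K(\beta)-\beta\cdot\nabla K(l)\\
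&=K(\beta)-K(l)+x\cdot\nabla K(l)=x^TC_\psi(\beta)x+o(|x|^2).
\end{align*}

For almost every $\beta$, this holds simultaneously for $\psi=1$ and for a countable, uniformly dense set of nonnegative continuous functions with compact support. The bound $|L_\psi|\le\|\psi\|_\infty L_1$ extends it to all continuous functions with compact support. If $\psi$ is continuous and $0\le\psi\le1$, then cutting it off outside large balls gives $L_\psi(\beta+x)\ge x^TC_\psi(\beta)x-o(|x|^2)$. The same bound holds for $1-\psi$. As $L_\psi+L_{1-\psi}=L_1$, the expansion holds for $\psi$. Linearity finishes the proof. \qed

\begin{lemma}\label{lem-umb}
Let $\phi\in W^{2,1}_{loc}(\R^p\setminus\{0\})$ be continuous and positively homogeneous of degree one. Suppose that $\nabla^2\phi=\lambda\nabla^2N$ almost everywhere, for a bounded scalar function $\lambda$. Then $\phi$ is a constant multiple of $N$ plus a linear function.
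\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-umb}.} After subtracting a multiple of $N$, we may assume that $\int_S\phi=0$. Let $|\lambda|\le\lambda_0$. For symmetric matrices put
\[
\sigma(P,Q)=\tr P\,\tr Q-\tr(PQ),\qquad \sigma(P)=\sigma(P,P).
\]
Since $\sigma(aa^T,bb^T)=|a\wedge b|^2$, this form is nonnegative on pairs of positive semidefinite matrices. Writing $P$ and $Q$ in terms of $P+Q$ and $P-Q$ then shows that
\begin{equation}\label{dom}
|\sigma(Q)|\le\sigma(P)\quad\text{if }P\pm Q\text{ are positive semidefinite}.
\end{equation}

Let $g$ be smooth away from the origin and positively homogeneous of degree one. Its Hessian at $u\in S$ annihilates $u$ and equals $\nabla_S^2g+gI$ on $u^\perp$. Bochner's formula $\int_S\{(\Delta_Sg)^2-|\nabla_S^2g|^2\}=(p-2)\int_S|\nabla_Sg|^2$ gives
\begin{equation}\label{wirt}
\int_S\sigma(\nabla^2g)=(p-2)\int_S\{(p-1)g^2-|\nabla_Sg|^2\}.
\end{equation}
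The first nonzero eigenvalue of $-\Delta_S$ is $p-1$, so (\ref{wirt}) is nonpositive when $\int_Sg=0$.

Let $O_j$ be random rotations, independent of $D$, with smooth densities whose supports shrink to the identity. Put $\phi^{(j)}(l)=E\phi(O_j^Tl)$ and $N^{(j)}(l)=E|l\cdot O_jD|$. These functions are smooth away from the origin, and $\int_S\phi^{(j)}=0$. Their Hessians converge in $L^1(S)$ to those of $\phi$ and $N$, and almost everywhere along a subsequence. The matrices $\lambda_0\nabla^2N^{(j)}\pm\nabla^2\phi^{(j)}$ are positive semidefinite. By (\ref{dom}),
\begin{equation}\label{pos}
\lambda_0^2\,\sigma(\nabla^2N^{(j)})+\sigma(\nabla^2\phi^{(j)})\ge0 .
\end{equation}

Let $\tilde D$ be an independent copy of $D$. Since $\nabla^2N(u)=2\int_{u^\perp}aa^Tf_D(a)\,da$, formula (\ref{bp2}) gives
\[
\int_S\sigma(\nabla^2N)=4\kappa_pE|D\wedge\tilde D|<\infty .
\]
The same formula holds for $N^{(j)}$, with $O_jD$ in place of $D$. By dominated convergence, $\int_S\sigma(\nabla^2N^{(j)})\to\int_S\sigma(\nabla^2N)$. Fatou's lemma applied to (\ref{pos}), followed by (\ref{wirt}), now yields
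\[
\int_S\lambda^2\sigma(\nabla^2N)\le\liminf_j\int_S\sigma(\nabla^2\phi^{(j)})\le0 .
\]
The matrix $\nabla^2N$ has rank $p-1\ge2$, so $\sigma(\nabla^2N)>0$ almost everywhere. Hence $\lambda=0$ almost everywhere, and $\phi$ is linear. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm-opt}.} We show that (i) implies (iii). Property (i) passes to the projection of $X$ on any subspace of dimension $k+1$. If all these projections are elliptical, then all standardized linear combinations of $X$ have the same law, and $X$ is elliptical. So we may assume that $k=p-1$.

Let $w$ be bounded, continuous and positive on $\R$, and let $h$ have the derivative $h'(s)=Ew(s+\epsilon)$. Call such an $h$ \emph{admissible}. Then $h(s)-h(t)=\int\{h_c(s)-h_c(t)\}w(c)\,dc$. Since $\int|h_c(s)-h_c(t)|\,dc=|s-t|$, Fubini's theorem gives $A_h=\int A_{h_c}w(c)\,dc$. The common maximizer in (i) therefore maximizes $A_h$ on $H$ for every admissible $h$. The choice $w=1$ shows that $\id$ is admissible.

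\smallskip
\emph{Step 1: parallel sections have proportional covariances.} Fix $\beta$ as in Lemma \ref{lem-exp}. For admissible $h$, take $\psi=\int_0^1h'(\beta\cdot X'+s\,\beta\cdot D)\,ds$. By (\ref{loss}) and Lemma \ref{lem-exp},
\begin{equation}\label{quad}
A_h(\beta)-A_h(\beta+x)=x^TP_hx+o(|x|^2),\qquad P_h=\int h'(y)M_\beta(y)\,dy .
\end{equation}
We regard $P_h$ as a positive definite operator on $\beta^\perp$. Note that $P_{\id}=C(\beta)$.

Fix a unit vector $e\in\beta^\perp$, and consider the panels $H_\delta=\{l:e\cdot l=\delta\,\beta\cdot l\}$ as $\delta\downarrow0$. By (\ref{loss}) and the positivity of $f_D$ near zero, $\beta$ is the only maximizer of $A_{\id}$ on $S$. Since $H_\delta$ contains $\beta+\delta e$, the direction of a common maximizer in $H_\delta$ tends to $\beta$. Write this maximizer as $\beta+x_\delta$, where $x_\delta\in\beta^\perp$, $e\cdot x_\delta=\delta$ and $x_\delta\to0$.

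Compare it with $\beta+\delta x$, for $x\in\beta^\perp$ with $e\cdot x=1$. By (\ref{quad}), $x_\delta/\delta$ is bounded and converges to the minimizer of $x^TP_hx$ under this constraint. That minimizer is a multiple of $P_h^{-1}e$. As $x_\delta$ does not depend on $h$, the vectors $P_h^{-1}e$ and $P_{\id}^{-1}e$ are parallel for every $e$. So $P_h$ is a scalar multiple of $C(\beta)$.

Let $\ell$ be a linear functional on matrices with $\ell(C(\beta))=0$. We have shown that $\int Ew(y+\epsilon)\,\ell(M_\beta(y))\,dy=0$ for all $w$ as above. Thus the convolution of the integrable function $\ell(M_\beta(\cdot))$ with the law of $\epsilon$ is zero, and so the function is zero almost everywhere. Hence $M_\beta(y)$ is a scalar multiple of $C(\beta)$ for almost every $y$.

\smallskip
\emph{Step 2: $N$ is a Euclidean norm.} By Lemma \ref{lem-der}(b) and Step 1, for almost every $u$,
\[
\nabla^2N_n(u)=\binom n2\int F_u(y)^{n-2}M_u(y)\,dy=\lambda_n(u)\nabla^2N(u),
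\]
where $0\le\lambda_n\le\binom n2$. Lemma \ref{lem-umb} gives $N_n(l)=r_nN(l)+a_n\cdot l$ for some constants $r_n$ and vectors $a_n$. This also holds for $n=1$, and $r_2=1/2$.

Let $Q_l\in L^2(0,1)$ be the quantile function of $l\cdot X$, so that $N_n(l)=n\int_0^1t^{n-1}Q_l(t)\,dt$. Put $\alpha_l=(Q_l-Q_{-l})/2$ and $q_l=(Q_l+Q_{-l})/2$. For all $n\ge1$,
\[
n\int_0^1t^{n-1}\alpha_l(t)\,dt=a_n\cdot l,\qquad n\int_0^1t^{n-1}q_l(t)\,dt=r_nN(l).
\]
Polynomials are dense in $L^2(0,1)$. It follows that $l\mapsto\alpha_l$ is linear, and that $q_l=N(l)q$ for a fixed $q\ne0$. By the parallelogram law,
\[
E(l\cdot X)^2=\tfrac12\big(\|Q_l\|^2+\|Q_{-l}\|^2\big)=\|\alpha_l\|^2+N(l)^2\|q\|^2 .
\]
Thus $N^2$ is a quadratic form. It is positive definite because $D$ has a density.

\smallskip
\emph{Step 3: there is no reversal.} In this step lengths, angles and orthogonality refer to the inner product $\langle\cdot,\cdot\rangle$ whose norm is $N$. Fix any $\beta\in S$. We have
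\[
A_{\id}(l)=\beta\cdot\nabla N(l)=\langle\beta,l\rangle/N(l).
\]
So the common maximizer in a panel must be a positive multiple of the projection of $\beta$ on that panel, whenever this projection is nonzero.

Let $x\ne0$ be orthogonal to $\beta$. Let $H$ be spanned by $\beta+x$ and the vectors orthogonal to both $\beta$ and $x$. The projection of $\beta$ on $H$ is a positive multiple of $\beta+x$. Hence, for every $c$,
\begin{equation}\label{step}
A_{h_c}(\beta+x+a)\le A_{h_c}(\beta+x)\quad\text{if $a$ is orthogonal to $\beta$ and $x$}.
\end{equation}
Let $x'$ be orthogonal to $\beta$, of the same length as $x$, and at angle $\theta$ from $x$. The complement of $\beta$ has dimension at least two, so it contains a plane through $x$ and $x'$. In this plane take $m$ successive steps of the form (\ref{step}), each turning the current vector by $\theta/m$. They end at $x'/\cos^m(\theta/m)$, which tends to $x'$ as $m\to\infty$. So $A_{h_c}(\beta+x')\le A_{h_c}(\beta+x)$, and by symmetry equality holds.

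Since $A_{h_c}$ is odd and continuous, it depends only on the angle between $l$ and $\beta$. By (\ref{loss}) it is nonincreasing in that angle, for every $c$. Hence no $\beta$ has a reversal, and $X$ is elliptical by Theorem \ref{thm-rank}. \qed

\begin{thebibliography}{99}

\bibitem[Billingsley(1966)]{Billingsley1966}
Billingsley, P., 1966. Convergence of types in $k$-space. Z. Wahrsch. Verw. Gebiete 5, 175--179.

\bibitem[Cl\'emen\c{c}on and Achab(2017)]{Clemencon2017}
Cl\'emen\c{c}on, S., Achab, M., 2017. Ranking data with continuous labels through oriented recursive partitions. Advances in Neural Information Processing Systems 30. arXiv:1801.05772.

\bibitem[Cule and Samworth(2010)]{Cule2010}
Cule, M., Samworth, R., 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat. 4, 254--270.

\bibitem[de Bruijn(1966)]{deBruijn1966}
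de Bruijn, N.G., 1966. On almost additive functions. Colloq. Math. 15, 59--63.

\bibitem[Eaton(1986)]{Eaton1986}
Eaton, M.L., 1986. A characterization of spherical distributions. J. Multivariate Anal. 20, 272--276.

\bibitem[Gneiting and Walz(2022)]{Gneiting2022}
Gneiting, T., Walz, E.-M., 2022. Receiver operating characteristic (ROC) movies, universal ROC (UROC) curves, and coefficient of predictive ability (CPA). Mach. Learn. 111, 2769--2797.

\bibitem[Hardin(1982)]{Hardin1982}
Hardin, C.D., 1982. On the linearity of regression. Z. Wahrsch. Verw. Gebiete 61, 293--302.

\bibitem[Kelker(1970)]{Kelker1970}
Kelker, D., 1970. Distribution theory of spherical distributions and a location-scale parameter generalization. Sankhy\=a Ser. A 32, 419--430.

\bibitem[Li and Duan(1989)]{Li1989}
Li, K.-C., Duan, N., 1989. Regression analysis under link violation. Ann. Statist. 17, 1009--1052.

\bibitem[Obuchowski(2006)]{Obuchowski2006}
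Obuchowski, N.A., 2006. An ROC-type measure of diagnostic accuracy when the gold standard is continuous-scale. Stat. Med. 25, 481--493.

\bibitem[Pepe(2003)]{Pepe2003}
Pepe, M.S., 2003. The Statistical Evaluation of Medical Tests for Classification and Prediction. Oxford University Press.

\bibitem[Rosset et al.(2005)]{Rosset2005}
Rosset, S., Perlich, C., Zadrozny, B., 2005. Ranking-based evaluation of regression models. Proceedings of the Fifth IEEE International Conference on Data Mining.

\bibitem[Schneider(2014)]{Schneider2014}
Schneider, R., 2014. Convex Bodies: The Brunn--Minkowski Theory, 2nd ed. Cambridge University Press.

\bibitem[Schneider and Weil(2008)]{SchneiderWeil2008}
Schneider, R., Weil, W., 2008. Stochastic and Integral Geometry. Springer.

\bibitem[Soltan(2019)]{Soltan2019}
Soltan, V., 2019. Characteristic properties of ellipsoids and convex quadrics. Aequationes Math. 93, 371--413.

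\bibitem[Su and Liu(1993)]{Su1993}
Su, J.Q., Liu, J.S., 1993. Linear combinations of multiple diagnostic markers. J. Amer. Statist. Assoc. 88, 1350--1355.

\bibitem[Villani(2009)]{Villani2009}
Villani, C., 2009. Optimal Transport: Old and New. Springer.

\bibitem[Vitale(1987)]{Vitale1987}
Vitale, R.A., 1987. Expected convex hulls, order statistics, and Banach space probabilities. Acta Appl. Math. 9, 97--102.

\bibitem[Wang and Chang(2011)]{Wang2011}
Wang, Z., Chang, Y.-c.I., 2011. Evaluating the diagnostic powers of variables and their linear combinations when the gold standard is continuous. arXiv:1105.1575.

\end{thebibliography}
\end{document}
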